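\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assume}{\textbf{Assumption}}
\newtheorem{problem}{\textbf{Problem}}

\title{\LARGE \bf Angle-Based Formation Tracking of Underactuated Planar Agents Without Range Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the tracking of a triangularly angle rigid formation by the hand points of disturbed underactuated planar agents. Each follower knows its own model, velocity and yaw rate, and sees only the directions of its neighbors in its body frame. No range, relative velocity, compass or communication is used. The leaders may translate, rotate and scale the formation with bounded velocities and bounded accelerations that are H\"older continuous with a known exponent $\mu>0$. All bounds on the leaders and the disturbances are unknown. With exact measurements, the proposed law gives global convergence at any prescribed exponential rate with bounded hand accelerations, provided the internal dynamics do not escape in finite time. It uses a probing motion of shrinking radius and growing frequency. With known bounds, including one on the initial error, and small bearing errors $\epsilon$, a fixed-frequency version has ultimate error $O(\epsilon^{\mu/(2+\mu)})$. When there are two leaders and one is seen by a single follower, this order is optimal among deterministic laws with a given acceleration bound, and H\"older continuity cannot be dropped. For surface vessels, finite escape is excluded, and internal boundedness is characterized by a condition on the hull and hand point that involves no speed limit.
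\end{abstract}

\section{INTRODUCTION}
A formation specified by angles can be translated, rotated and scaled without violating its constraints. Angles can also be read from a camera, with no range sensor and no shared orientation. These two features have motivated the theory of angle rigidity \cite{Jing2019,Chen2021,Chen2022}.

It has proved difficult to exploit both features together. Laws that use only locally measured directions converge globally for a triangle \cite{Basiri2010}, whereas the results for larger networks in \cite{Chen2021,ChenTCNS2022} are local. The linear constraints of triangular angle rigidity \cite{Chen2022} give global convergence \cite{ChenSun2023,ChenJAS2022}, but evaluating them takes relative positions or communication. Recently, \cite{LePhanDoS} tracked translating, rotating and scaling leaders with single integrators that measure relative positions. Its angle-only scheme needs communication and leaders whose common velocity is generated by an exosystem. Communication is avoided in \cite{Song2026}, which uses bearings and bearing rates in a common frame and obtains local practical tracking of leaders with a common time-varying velocity.

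Underactuated agents were treated by Le-Phan, Fan, Nguyen and Xie \cite{source}, the closest work to this paper. Their Theorem~1 gives exponential tracking from relative displacements and relative velocities. Their Theorem~2 gives asymptotic tracking from relative displacements and the follower's own velocity. Both require a constant common leader velocity and a known disturbance bound, and their internal stability condition for vessels limits the speed. Maneuvering leaders and unknown disturbance bounds are left there as open directions.

This paper settles both directions, for the same agents and graphs, and also removes the range measurements.
\begin{itemize}
\item Theorem~\ref{thm:exact} gives global tracking at any exponential rate from exact body-frame bearings and the follower's own velocities. The leaders need bounded velocities and bounded H\"older accelerations. No bound has to be known.
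\item Theorem~\ref{thm:noise} bounds the error under small bearing noise, at a fixed probing frequency, when bounds are known.
\item Theorem~\ref{thm:lower} gives matching impossibility results for two leaders, one of which is seen by a single follower. The example in \cite{source} is of this type.
\item Theorem~\ref{thm:vessel} replaces the speed limit for vessels by a necessary and sufficient condition on their parameters.
\end{itemize}
For the general model, as in \cite{source}, the tracking results concern solutions that exist for all time. The cost of Theorem~\ref{thm:exact} is a probing frequency that grows without bound. To the author's knowledge, global exact tracking of such maneuvers under this sensing model has not been obtained before.

Several ingredients are borrowed. Circular motions were used to localize neighbors from distances in \cite{Jiang2017} and from bearings in \cite{Ye2017}. The estimator is the pseudolinear one of target motion analysis \cite{Lindgren1978}, and the lower bounds exploit the classical line-of-sight ambiguity \cite{Nardone1981}. The outer loop is a smoothed twisting controller \cite{Levant1993}; see \cite{Pilloni2013} for a networked version and \cite{Santiesteban2010} for a Lyapunov function of the type used here. Hand points for marine vehicles were studied in \cite{Paliotta2019}. The new steps are a range estimate that remains valid when neighbors probe simultaneously or coincide, and an adaptation whose gains stay bounded in a network with cycles.

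Section~\ref{sec:pre} states the problem and two lemmas. Section~\ref{sec:main} contains the control laws and the theorems, Section~\ref{sec:ex} an example, and Section~\ref{sec:con} the conclusion.

\section{Preliminaries And Problem Statement}\label{sec:pre}
\textbf{Notation:} The plane is identified with $\mathbb C$, with imaginary unit $\iota$. Write $\langle x,y\rangle=\mathrm{Re}(x^{\mathsf H}y)$ and, for scalars, $x\times y=\mathrm{Im}(\bar xy)$. Let $\mathrm{sgn}(x)=x/|x|$, with $\mathrm{sgn}(0)$ the closed unit disc; solutions are Filippov solutions. For $\sigma>0$, let $S_\sigma(x)=x/\sqrt{|x|^2+\sigma^2}$. This map is $1/\sigma$-Lipschitz, $|S_\sigma|\le1$, and
\begin{equation}\label{eq:S}
\langle x,S_\sigma(x)\rangle\ge\sqrt{|x|^2+\sigma^2}-\sigma .
\end{equation}
The letter $C$ denotes constants that may change from line to line.

\subsection{Model of the Agents}
As in \cite{source}, follower $i$ has position $p_i$, heading $\psi_i$, surge and sway velocities $u_i,v_i$, and yaw rate $r_i$, with
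\begin{equation}\label{eq:model}
\begin{aligned}
\dot p_i&=e^{\iota\psi_i}(u_i+\iota v_i),\qquad \dot\psi_i=r_i,\\
\dot u_i&=g_{ui}+\delta_{ui}(t)+b_{ui}F_i,\\
\dot v_i&=g_{vi}+\delta_{vi}(t)+b_{vi}T_i,\\
\dot r_i&=g_{ri}+\delta_{ri}(t)+b_{ri}T_i .
\end{aligned}
\end{equation}
The $g$'s are known locally Lipschitz functions of $(u_i,v_i,r_i)$, the $b$'s are known constants, and the $\delta$'s are bounded and measurable. The hand point is $h_i=p_i+l_ie^{\iota\psi_i}$, where $l_i>0$, $b_{ui}\ne0$ and $b_{vi}+l_ib_{ri}\neq0$. Differentiation gives
\begin{equation}\label{eq:hand}
\dot h_i=e^{\iota\psi_i}\big(u_i+\iota(v_i+l_ir_i)\big),\qquad \ddot h_i=\nu_i+\zeta_i,
\end{equation}
where $\zeta_i=e^{\iota\psi_i}(\delta_{ui}+\iota(\delta_{vi}+l_i\delta_{ri}))$ and
\begin{equation}\label{eq:nu}
\begin{aligned}
e^{-\iota\psi_i}\nu_i={}&g_{ui}-r_i(v_i+l_ir_i)+b_{ui}F_i\\
&+\iota\big(g_{vi}+l_ig_{ri}+r_iu_i+(b_{vi}+l_ib_{ri})T_i\big).
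\end{aligned}
\end{equation}
(The known terms $-r_iv_i$ and $r_iu_i$ are absent from the corresponding formula in \cite{source}.) Since \eqref{eq:nu} can be solved for $F_i,T_i$, we treat $\nu_i$ as the input.

The surface vessel of \cite{source} is the following special case, with the index $i$ omitted:
\begin{equation}\label{eq:vessel}
\begin{aligned}
&m_{11}\dot u-m_{22}vr-m_{23}r^2+d_{11}u=F+w_u,\\
&m_{22}\dot v+m_{23}\dot r+m_{11}ur+d_{22}v+d_{23}r=w_v,\\
&m_{23}\dot v+m_{33}\dot r+(m_{22}-m_{11})uv+m_{23}ur\\
&\hspace{28mm}+d_{23}v+d_{33}r=T+w_r .
\end{aligned}
\end{equation}
The inertia matrix is positive definite and the $w$'s are bounded. Put $J=m_{22}l-m_{23}$ and $G=d_{22}l-d_{23}$. The condition $b_v+lb_r\ne0$ then reads $J\ne0$.

\subsection{Angle Constraints and Problem Formulation}
Agents $1,\dots,n_l$ are leaders, $n_l\ge2$, and the remaining agents up to $n$ are followers. Let $h_{ij}=h_j-h_i$. The shape is given by a nominal configuration $\mathbf h^0\in\mathbb C^n$ and a set of nondegenerate triangles. Let $\alpha^*_{kij}$ be the counterclockwise angle from $h^0_{ik}$ to $h^0_{ij}$. Each triangle yields the constraint \cite{Chen2022}
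\[
\sin\alpha^*_{jki}\,(h_i-h_k)-\sin\alpha^*_{ijk}\,e^{-\iota\alpha^*_{kij}}(h_i-h_j)=0 .
\]
Stack these as $\mathbf R\mathbf h=\mathbf 0$ and set $\mathbf L=\mathbf R^{\mathsf H}\mathbf R$. The set $\mathcal N_i$ consists of the agents that share a triangle with $i$.

\begin{assume}\label{as:rigid}
The formation is triangularly angle rigid, that is, $\ker\mathbf R=\mathrm{span}_{\mathbb C}\{\mathbf 1,\mathbf h^0\}$, and $h_1^0\ne h_2^0$.
\end{assume}

\begin{assume}\label{as:leader}
The leaders' hand points follow their entries of $\mathbf h^*(t)=a(t)\mathbf 1+b(t)\mathbf h^0$, with $a(t),b(t)\in\mathbb C$ and $b(t)\ne0$. Both $\dot{\mathbf h}^*$ and $\ddot{\mathbf h}^*$ are bounded. For some $H$ and a known $\mu\in(0,1]$, every leader satisfies $|\ddot h_j(t)-\ddot h_j(t')|\le H|t-t'|^\mu$.
\end{assume}

The leaders of \cite{source} correspond to $a=v_0t$, $b=1$ and $\mu=1$.

\begin{assume}\label{as:sense}
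Follower $i$ measures $u_i,v_i,r_i$ and, for each identified neighbor $j\in\mathcal N_i$, the body-frame direction $e^{-\iota\psi_i}\beta_{ij}$. Here $\beta_{ij}(t)$ is a measurable unit vector making an angle at most $\epsilon\ge0$ with $h_{ij}(t)$. It is arbitrary when $h_{ij}(t)=0$.
\end{assume}

Let $\boldsymbol\delta^F=\mathbf h^F-\mathbf h^{F*}$ be the followers' error and $\mathbf L_{ff}$ the follower block of $\mathbf L$. This block is positive definite \cite{ChenSun2023}, because an element of $\ker\mathbf R$ that vanishes at agents 1 and 2 is zero. From $\mathbf L\mathbf 1=\mathbf L\mathbf h^*=\mathbf 0$ we get
\begin{equation}\label{eq:y}
y_i:=\sum_{j\in\mathcal N_i}L_{ij}h_{ij}=(\mathbf L_{ff}\boldsymbol\delta^F)_i .
\end{equation}
The weights $L_{ij}$ depend only on the desired angles of triangles containing $i$.

\begin{problem}
Under Assumptions~\ref{as:rigid}--\ref{as:sense}, and without communication, find inputs $F_i,T_i$ that drive $\boldsymbol\delta^F$ to zero if $\epsilon=0$ and keep it small if $\epsilon$ is small.
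\end{problem}

\subsection{Two Lemmas}
The first lemma recovers a displacement from its directions. It needs no lower bound on the distance. Put $\omega_j=2-1/j$ and, on $s\in[-1,0]$,
\[
\mathcal Q_j=\mathrm{span}_{\mathbb C}\{1,s,s^2,s^3,e^{\iota\omega_js}\}.
\]

\begin{lemma}\label{lm:range}
For $i\ne j$ there is $\kappa>0$ with the following property. Let $P(s)=\chi e^{\iota\omega_is}$ with $\chi\ne0$, and let $d=q-P+R$ be continuous on $[-1,0]$, with $q\in\mathcal Q_j$. Let $\beta$ be measurable, with $|\beta|=1$ and $|d-|d|\beta|\le\epsilon|d|$. Put $D=\|d\|_\infty$ and $E=\epsilon D+\|R\|_\infty$. If $E\le\kappa|\chi|/2$, every minimizer $\hat q\in\mathcal Q_j$ of $\|\beta\times(\hat q-P)\|_{L^2}$ satisfies
\[
|\hat q(0)-\chi-d(0)|\le E+\frac{4DE}{\kappa|\chi|}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the real span of the functions $q_1\times q_2$ with $q_1,q_2\in\mathcal Q_j$. Its elements are exponential polynomials with frequencies $0,\pm\omega_j$. For $f=f_0+f_1e^{\iota\omega_js}\in\mathcal Q_j$, with $f_0$ a polynomial,
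\[
e^{\iota\omega_is}\times f=\mathrm{Im}\big(f_0e^{-\iota\omega_is}+f_1e^{\iota(\omega_j-\omega_i)s}\big).
\]
Since $\omega_i,\omega_j\in[1,2)$ differ, the seven numbers $0$, $\pm\omega_j$, $\pm\omega_i$, $\pm(\omega_j-\omega_i)$ are distinct. By linear independence of exponential monomials, $e^{\iota\omega_is}\times f\in\mathcal P$ forces $f=0$. The spaces are finite dimensional, so for some $\kappa>0$,
\begin{equation}\label{eq:kappa}
\mathrm{dist}_{L^2}(e^{\iota\omega_is}\times f,\mathcal P)\ge\kappa\|f\|_\infty,\qquad f\in\mathcal Q_j .
\end{equation}

Write $q-P=|d|\beta+\varrho$, where $|\varrho|\le E$. The residual of $q$ is at most $E$, hence so is that of $\hat q$. Thus $\tilde q=\hat q-q$ satisfies $\|\beta\times\tilde q\|_{L^2}\le2E$, and
\[
\|(q-P)\times\tilde q\|_{L^2}\le2DE+E\|\tilde q\|_\infty .
\]
Now $q\times\tilde q\in\mathcal P$ and $P\times\tilde q=e^{\iota\omega_is}\times(\bar\chi\tilde q)$. By \eqref{eq:kappa}, the left side is at least $\kappa|\chi|\|\tilde q\|_\infty$. Hence $\|\tilde q\|_\infty\le4DE/(\kappa|\chi|)$. Finally, $\hat q(0)-\chi-d(0)=\tilde q(0)-R(0)$.
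\end{proof}

The second lemma treats the outer loop, with constants that do not depend on the gains.

\begin{lemma}\label{lm:twist}
Let $\mathbf M$ be Hermitian positive definite, $\tilde{\mathbf y}=\mathbf M\mathbf x$, and
\[
\ddot x_i=-k_i\big[2S_{\sigma_i}(\tilde y_i+n_i)+S_{\rho_i}(\dot{\tilde y}_i+n_i')\big]-f_i .
\]
Suppose $k_i\ge1$ is piecewise constant and nondecreasing, $\sigma_i>0$ is smooth and nonincreasing, $\rho_i>0$, $|n_i|\le\sigma_i/8$ and $|f_i|\le k_i/4$. With $c_0=\sqrt{2/\lambda_{\min}(\mathbf M)}$ and $Y_i=\sqrt{|\tilde y_i|^2+\sigma_i^2}$, define
\begin{align*}
V&=\tfrac12\langle\dot{\mathbf x},\mathbf M\dot{\mathbf x}\rangle+2\textstyle\sum_ik_iY_i,\quad
W=V^{3/2}+\dfrac{\langle\tilde{\mathbf y},\dot{\mathbf x}\rangle}{2c_0},\\
\Delta_1&=\textstyle\sum_ik_i(2|n_i'|+\rho_i),\qquad \Delta_2=2\sum_ik_i\sigma_i,
\end{align*}
and $\Pi=\prod_ik_i$. There are $c_1,c_2>0$, depending only on $\mathbf M$, such that:
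\begin{itemize}
\item[(a)] $\frac34V^{3/2}\le W\le\frac54V^{3/2}$, and so $\|\tilde{\mathbf y}\|_1\le W^{2/3}$;
\item[(b)] $\frac{d}{dt}W^{1/3}\le-c_1$ at almost every time at which $W^{2/3}\ge c_2(\Delta_1^2+\Delta_2)$;
\item[(c)] $W^{1/3}/\Pi$ does not increase when the gains jump.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K=\frac12\langle\dot{\mathbf x},\mathbf M\dot{\mathbf x}\rangle$ and $X=\langle\tilde{\mathbf y},\dot{\mathbf x}\rangle$. We have $\|\dot{\mathbf x}\|\le c_0V^{1/2}$ and $\|\tilde{\mathbf y}\|_1\le V/2$. These give (a), and also $2K\le c_0V^{1/2}\|\dot{\tilde{\mathbf y}}\|_1$.

By the Lipschitz property of $S_{\sigma_i}$,
\[
\ddot x_i=-2k_iS_{\sigma_i}(\tilde y_i)-k_iS_{\rho_i}(\dot{\tilde y}_i+n_i')+\tilde f_i,\quad|\tilde f_i|\le k_i/2 .
\]
Moreover, $\dot Y_i\le\langle S_{\sigma_i}(\tilde y_i),\dot{\tilde y}_i\rangle$, and \eqref{eq:S} gives
\[
\langle\dot{\tilde y}_i,S_{\rho_i}(\dot{\tilde y}_i+n_i')\rangle\ge|\dot{\tilde y}_i|-2|n_i'|-\rho_i .
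\]
Between jumps it follows that
\begin{align*}
\dot V&\le-\tfrac12\|\dot{\tilde{\mathbf y}}\|_1+\Delta_1,\\
\dot X&\le2K-\tfrac12\textstyle\sum_ik_iY_i+\Delta_2=\tfrac94K-\tfrac14V+\Delta_2 .
\end{align*}
Using the bound on $K$ and then Young's inequality,
\begin{align*}
\dot W&\le\big(\tfrac9{16}-\tfrac34\big)V^{1/2}\|\dot{\tilde{\mathbf y}}\|_1-\frac{V}{8c_0}+\tfrac32V^{1/2}\Delta_1+\frac{\Delta_2}{2c_0}\\
&\le-\frac{V}{16c_0}+9c_0\Delta_1^2+\frac{\Delta_2}{2c_0}.
\end{align*}
Together with (a), this proves (b).

If a jump multiplies $\Pi$ by $\varkappa\ge1$, it multiplies $V$ by at most $\varkappa$ and leaves $X$ unchanged. By (a) and Bernoulli's inequality, $W^+\le(1+\frac43(\varkappa^{3/2}-1))W\le\varkappa^2W$. This proves (c).
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Formation Tracking Control Law Without Ranges}
By integrating $r_i$, follower $i$ obtains a nonrotating frame that differs from the global one by an unknown constant rotation. All operations below commute with constant rotations, and the probing phase is arbitrary. We may therefore write the law in the global frame.

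The law has three scales $\tau_i,\rho_i,\sigma_i$. Each has the form $ce^{-\lambda't}$ with $c\in(0,1]$ and $\lambda'\ge0$. Follower $i$ superimposes on its motion the probe
\begin{equation}\label{eq:probe}
\chi_i=\tau_i^2e^{\iota\varphi_i},\qquad\dot\varphi_i=\omega_i/\tau_i .
\end{equation}
At time $t\ge1$ and for each $j\in\mathcal N_i$, it computes the least-norm minimizer $\hat q_{ij}\in\mathcal Q_j$ of the linear least-squares cost
\begin{equation}\label{eq:LS}
\int_{-1}^0\Big[\beta_{ij}(t+\tau_i(t)s)\times\big(q(s)-\chi_i(t)e^{\iota\omega_is}\big)\Big]^2ds .
\end{equation}
It then sets
\begin{equation}\label{eq:est}
\begin{aligned}
\hat h_{ij}(t)&=\hat q_{ij}(0)-\chi_i(t),\qquad \hat y_i=\textstyle\sum_{j\in\mathcal N_i}L_{ij}\hat h_{ij},\\
\hat y_i'(t)&=\big(\hat y_i(t)-\hat y_i(t-\rho_i(t))\big)/\rho_i(t),
\end{aligned}
\end{equation}
with $\hat y_i(t)=0$ for $t<1$. These signals drive a virtual point $z_i$, which is zero for $t\le0$ and is smoothed into $c_i$:
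\begin{align}
\ddot z_i&=-k_i\big[2S_{\sigma_i}(\hat y_i)+S_{\rho_i}(\hat y_i')\big],\label{eq:z}\\
c_i(t)&=\int\Phi(s)\,z_i(t-\rho_i(t)s)\,ds .\label{eq:c}
\end{align}
Here $\Phi$ is a fixed smooth real function supported in $[\frac12,1]$, with $\int\Phi=1$ and $\int s\Phi=0$. The input is
\begin{equation}\label{eq:law}
\nu_i=\ddot c_i+\ddot\chi_i-\gamma_i\,\mathrm{sgn}(\xi_i),\qquad\xi_i=\dot h_i-\dot c_i-\dot\chi_i .
\end{equation}

Since $c_i(t)$ uses $z_i$ only up to time $t-\rho_i(t)/2$, solutions can be constructed by the method of steps. On each step the agents obey a Filippov system with a known reference, and $z_i$ follows by integration. The signals $\nu_i$ and $\dot h_i$ are bounded on bounded intervals, so by \eqref{eq:hand} a solution can end only if some $r_i$ escapes. Theorem~\ref{thm:vessel} excludes this for vessels.

\begin{lemma}\label{lm:smooth}
If $|\ddot z_i|\le A$ up to time $t$, then at time $t$
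\begin{gather*}
|c_i-z_i|\le CA\rho_i^2,\qquad|\dot c_i-\dot z_i|\le CA\rho_i,\\
|c_i^{(m)}|\le CA\rho_i^{2-m},\quad m=2,3,4 .
\end{gather*}
Also $|\chi_i^{(m)}|\le C\tau_i^{2-m}$ for $0\le m\le4$, and
\[
|\chi_i(t+\tau_i(t)s)-\chi_i(t)e^{\iota\omega_is}|\le C\tau_i(t)^3,\quad s\in[-1,0].
\]
The constant depends only on $\Phi$ and the decay rates of $\rho_i,\tau_i$.
\end{lemma}
\begin{proof}
Let $\ell$ be the tangent line of $z_i$ at a time $t_*$. The moment conditions on $\Phi$ give
\[
c_i(t)-\ell(t)=\int\frac1{\rho_i(t)}\Phi\Big(\frac{t-t'}{\rho_i(t)}\Big)(z_i-\ell)(t')\,dt' .
\]
The $m$-th derivative of the kernel in $t$ is $O(\rho_i^{-1-m})$. At $t=t_*$ it is supported in $[t_*-\rho_i,t_*]$, where $|z_i-\ell|\le A\rho_i^2/2$. This gives the bounds on $c_i$. The bounds on $\chi_i$ follow by differentiating \eqref{eq:probe} and from $\tau_i(t+\tau_is)=\tau_i(t)(1+O(\tau_i))$.
\end{proof}

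For exact tracking, fix a desired rate $\lambda>0$ and choose
\begin{equation}\label{eq:scales}
\dot\theta_i=-\lambda\theta_i,\qquad\rho_i=\sigma_i=\theta_i^2,\qquad\tau_i=\theta_i^{4i/\mu},
\end{equation}
with any $\theta_i(0)\in(0,1]$. The gains are
\begin{equation}\label{eq:gains}
\gamma_i=1+N_i^\gamma,\qquad k_i=1+\ln(1+N_i^k),
\end{equation}
where the two counters start at zero. At times $t_i+1,t_i+2,\dots$, with $t_i\ge0$ arbitrary, follower $i$ inspects the preceding unit interval. It adds one to $N_i^\gamma$ unless $\xi_i$ vanished throughout that interval. It adds one to $N_i^k$ unless $|\hat y_i|\le\theta_i$ held throughout. Since $\theta_i(0)$, $\varphi_i(0)$ and $t_i$ are arbitrary, the clocks need not be synchronized.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:rigid}--\ref{as:sense} hold with $\epsilon=0$, and apply \eqref{eq:probe}--\eqref{eq:gains}. For every initial condition and every solution defined on $[0,\infty)$, the gains are eventually constant, the signals $\dot h_i,\ddot h_i,\nu_i$ are bounded, and
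\[
\|\boldsymbol\delta^F(t)\|\le Ce^{-\lambda t},\qquad\|\dot{\boldsymbol\delta}^F(t)\|\le Ce^{-\lambda t/2},
\]
where $C$ depends on the solution.
\end{theorem}
\begin{proof}
Put $\theta=e^{-\lambda t}$, so that each $\theta_i$ is a constant multiple of $\theta$. Write $f\lesssim g$ if $|f|\le C(1+t)^Ng$ for some $C,N$ and all large $t$. The proof has four parts.

\emph{1) Sliding.} We have $\dot\xi_i\in-\gamma_i\mathrm{sgn}(\xi_i)+\zeta_i$. If $\gamma_i$ were unbounded, it would eventually exceed $\sup|\zeta_i|+1$. Then $\xi_i$ would reach zero in finite time and stay there, and the updates would stop, a contradiction. So there are finitely many updates. By the update rule, all $\xi_i$ vanish after some time $t_0$, and hence
\begin{equation}\label{eq:slide}
h_i=c_i+\chi_i+o_i\quad(t\ge t_0)
\end{equation}
with constants $o_i$.

\emph{2) Estimation.} Regardless of the estimates, $|\ddot z_i|\le3k_i\le3+3\ln(1+t)$. Thus all distances grow at most polynomially.

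Apply Lemma~\ref{lm:range} to $d(s)=h_{ij}(t+\tau_is)$ and $\chi=\chi_i(t)$, for large $t$. We split $d+P$ into $q+R$ using \eqref{eq:slide} and Lemma~\ref{lm:smooth}. Constants go into $q$, and the other terms are handled as follows.
\begin{itemize}
\item For a leader $j$, the quadratic Taylor polynomial of $h_j$ goes into $q$. The remainder is at most $H\tau_i^{2+\mu}$.
\item For $c_i$, and for $c_j$ if $j$ is a follower, the cubic Taylor polynomial goes into $q$. The remainder is $\lesssim\tau_i^4\theta^{-4}$.
\item The probe $\chi_i$ differs from $P$ by at most $C\tau_i^3$.
\item A follower's probe $\chi_j$ with $j>i$ goes entirely into $R$. Its size is at most $C\tau_j^2$.
\item For a follower's probe $\chi_j$ with $j<i$, the cubic Taylor polynomial goes into $q$. The remainder is at most $C\tau_i^4\tau_j^{-2}$.
\end{itemize}
By \eqref{eq:scales}, each remainder divided by $|\chi_i|=\tau_i^2$ is $\lesssim\theta^4$. So the lemma applies for large $t$ and gives $\hat h_{ij}-h_{ij}\lesssim\theta^4$. Therefore $\hat y_i-y_i\lesssim\theta^4$.

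Define $\tilde{\mathbf y}=\mathbf L_{ff}(\mathbf z+\mathbf o-\mathbf h^{F*})$. Since $h_i-z_i-o_i\lesssim\theta^4$, equation \eqref{eq:y} yields
\begin{equation}\label{eq:n}
n_i:=\hat y_i-\tilde y_i\lesssim\theta^4,\qquad n_i':=\hat y_i'-\dot{\tilde y}_i\lesssim\theta^2 .
\end{equation}
The second estimate uses the following bound, with suprema over $[t-\rho_i,t]$:
\begin{equation}\label{eq:fd}
|n_i'|\le\tfrac12\rho_i\sup|\ddot{\tilde y}_i|+2\rho_i^{-1}\sup|n_i| .
\end{equation}

\emph{3) Boundedness of the gains.} Let $\mathcal U$ be the set of followers whose $k_i$ is unbounded, and $\mathcal B$ the set of the other followers. Suppose $\mathcal U\neq\emptyset$. The principal block $\mathbf M=\mathbf L_{\mathcal{UU}}$ is positive definite. The vector $\mathbf x=\mathbf M^{-1}\tilde{\mathbf y}_{\mathcal U}$ satisfies $\ddot{\mathbf x}=\ddot{\mathbf z}_{\mathcal U}-\mathbf f$, where
\[
\mathbf f=\ddot{\mathbf h}^*_{\mathcal U}-\mathbf M^{-1}\mathbf L_{\mathcal{UB}}(\ddot{\mathbf z}_{\mathcal B}-\ddot{\mathbf h}^*_{\mathcal B}).
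\]
The signal $\mathbf f$ is bounded, because the gains in $\mathcal B$ are. For large $t$ and $i\in\mathcal U$ we thus have $|f_i|\le k_i/4$ and, by \eqref{eq:n}, $|n_i|\le\sigma_i/8$. Lemma~\ref{lm:twist} applies, with $\Delta_1^2+\Delta_2\lesssim\theta^2$ and $1\le\Pi\le(1+\ln(1+t))^n$.

Let $Z=W^{1/3}/\Pi$. For large $t$, the inequality $Z\ge\theta^{3/4}$ implies $W^{2/3}\ge\theta^{3/2}\ge c_2(\Delta_1^2+\Delta_2)$, and therefore
\[
\frac d{dt}\big(Z-\theta^{3/4}\big)\le-\frac{c_1}\Pi+\lambda\theta^{3/4}\le-\frac{c_1}{2\Pi}.
\]
Jumps do not increase $Z$, and $\int^\infty dt/\Pi=\infty$. Hence $Z\le\theta^{3/4}$ from some time on, so $|\tilde y_i|\le\Pi^2\theta^{3/2}$ for $i\in\mathcal U$. With \eqref{eq:n}, this gives $|\hat y_i|\le\theta_i$ for all large $t$. Then $k_i$ stops growing, a contradiction. So $\mathcal U=\emptyset$.

\emph{4) Convergence.} Every $N_i^k$ is now bounded, so $|\hat y_i|\le\theta_i$ for all followers and all large $t$. Since $\hat y_i-y_i\lesssim\theta^4$ and $\mathbf L_{ff}$ is invertible, $\|\boldsymbol\delta^F\|\le C\theta$. Bounded gains and Lemma~\ref{lm:smooth} make $\nu_i$ and $\ddot h_i$ bounded. Taylor's formula on $[t,t+\theta^{1/2}]$ then gives $\|\dot{\boldsymbol\delta}^F\|\le C\theta^{1/2}$. In particular, $\dot h_i$ is bounded.
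\end{proof}

\begin{remark}
A displacement determines a bearing. Theorem~\ref{thm:exact} therefore solves the problems of both theorems in \cite{source}, exponentially and with less information. It needs neither their disturbance bound nor uniformly continuous disturbances. Coincidences of hand points do not affect the proof, although the law does not prevent them.
\end{remark}

\subsection{Fixed-Frequency Control Law With Noisy Bearings}
A \emph{scenario} consists of a leader motion, disturbances and initial states. For $B\ge1$, let $\mathcal C(\mu,B)$ be the class of scenarios that satisfy Assumption~\ref{as:leader} with $H=B$ and in which
\[
|h^*_{ij}|,\ |\dot h_i^*|,\ |\ddot h_i^*|,\ |\zeta_i|,\ |h_i(0)-h_i^*(0)|,\ |\dot h_i(0)|
\]
never exceed $B$. For $\epsilon>0$, put $\eta=\epsilon^{\mu/(2+\mu)}$ and replace \eqref{eq:scales}--\eqref{eq:gains} by the constants
\begin{equation}\label{eq:fixed}
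\begin{gathered}
\tau_i=\tau=\epsilon^{1/(2+\mu)},\qquad\rho_i=\sqrt\eta,\qquad\sigma_i=\Gamma\eta,\\
k_i=4B,\qquad\gamma_i=2B .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{as:rigid} and~\ref{as:sense} hold. There are positive constants $\Gamma,U,\bar t,C,\epsilon_0$, depending only on the formation, $\Phi$, $\mu$ and $B$, such that the following holds for $0<\epsilon\le\epsilon_0$. Under \eqref{eq:probe}--\eqref{eq:law} and \eqref{eq:fixed}, in every scenario of $\mathcal C(\mu,B)$, every solution defined on $[0,\infty)$ has bounded $\dot h_i$, satisfies $|\ddot h_i|\le U$, and obeys
\[
\|\boldsymbol\delta^F(t)\|\le C\epsilon^{\mu/(2+\mu)},\qquad t\ge\bar t .
\]
\end{theorem}
\begin{proof}
Until $\Gamma$ is chosen, all constants are independent of $\Gamma$, $\epsilon$ and the scenario, provided $\epsilon\le1$ and $\Gamma\eta\le1$. Lemma~\ref{lm:smooth} gives $|\ddot h_i|\le U$. Since $\gamma_i\ge|\zeta_i|+1$ and $\xi_i(0)$ is uniformly bounded, \eqref{eq:slide} holds with a uniform $t_0$. Put $t_1=t_0+2$.

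Define $V,W$ as in Lemma~\ref{lm:twist}, with $\mathbf M=\mathbf L_{ff}$ and $\mathbf x=\mathbf z+\mathbf o-\mathbf h^{F*}$. Here $\mathbf f=\ddot{\mathbf h}^{F*}$, so $|f_i|\le k_i/4$. Bounded accelerations give $W(t_1)<W_0$ for a uniform $W_0$. Let $t_2\le\infty$ be the first time after $t_1$ at which $W=W_0$. On $[0,t_2)$ all distances are uniformly bounded.

We repeat part 2 of the previous proof on $[t_0+1,t_2)$. The scales are now constant and common. Hence the follower's own probe equals $P$, and a neighbor's probe lies in $\mathcal Q_j$. Since $\mu\le1$,
\[
E\le C\big(\epsilon+\tau^{2+\mu}+\tau^4/\eta\big)\le C\tau^2\eta .
\]
For small $\epsilon$, Lemma~\ref{lm:range} gives $|\hat h_{ij}-h_{ij}|\le C\eta$. Lemma~\ref{lm:smooth} gives $|h_i-z_i-o_i|\le C\eta$. Thus $|n_i|\le C_1\eta$, and \eqref{eq:fd} gives $|n_i'|\le C\sqrt\eta$ on $[t_1,t_2)$.

Choose $\Gamma=8C_1$. Lemma~\ref{lm:twist} then applies on $[t_1,t_2)$, with $c_2(\Delta_1^2+\Delta_2)\le C_2\eta$. Take $\epsilon_0$ so small that also $\Gamma\eta\le1$ and $C_2\eta<W_0^{2/3}$. By part (b) of that lemma, $W$ cannot reach $W_0$, so $t_2=\infty$. Moreover, $W^{2/3}\le C_2\eta$ after $\bar t=t_1+W_0^{1/3}/c_1$. Part (a) gives $\|\mathbf x\|\le C\eta$, and hence $\|\boldsymbol\delta^F\|\le C\eta$. The bound $W\le W_0$ also bounds $\dot z_i$, and therefore $\dot h_i$.
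\end{proof}

\subsection{Limits of Tracking Without Ranges}
Suppose that $n_l=2$ and that leader 1 is a neighbor of exactly one follower $i$. Let $B>\max\{1,\max_{j,k}|h^0_{jk}|\}$. Write $\mathcal C(0,B)$ for the class obtained by deleting the H\"older condition.

Consider any deterministic causal law. It may be centralized and may use the full states of all followers, together with the bearings of Assumption~\ref{as:sense}. Let $\mathcal E$ be the supremum of $\limsup_{t\to\infty}\|\boldsymbol\delta^F\|$ over the scenarios of $\mathcal C(\mu,B)$, the admissible bearing errors and the solutions on $[0,\infty)$. In the \emph{rest scenario}, $\mathbf h^*\equiv\mathbf h^0$, the followers start at rest on their targets, and there is no disturbance or noise.

\begin{theorem}\label{thm:lower}
In this setting, under Assumption~\ref{as:rigid}, suppose that the rest scenario has a solution on $[0,\infty)$ with $|\ddot h_i|\le U$. There is $c>0$, depending only on the formation, $B$ and $U$, such that:
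\begin{itemize}
\item[(a)] if $\mu\in(0,1]$ and $\epsilon\in(0,1]$, then $\mathcal E\ge c\,\epsilon^{\mu/(2+\mu)}$;
\item[(b)] if $\mu=0$ and $\epsilon=0$, then $\mathcal E\ge c$;
\item[(c)] if $\mu\in(0,1]$, $\epsilon=0$, and $\ddot h_i$ is $\mu$-H\"older on a half-line in that solution, then $\mathcal E>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Take that solution, and put $w=h_i-h_1^0$ and $d_0=h^0_{1i}\ne0$. If $\limsup|w-d_0|\ge|d_0|/2$, we are done. Otherwise there is $t_*\ge1$ with $|w-d_0|\le|d_0|/2$ for $t\ge t_*-1$. At these times $|\dot w|\le|d_0|+U$, by Taylor's formula on unit intervals.

For (a), let $\tau=\epsilon^{1/(2+\mu)}$ and $\eta=\tau^\mu$. Let $\tilde w$ be the convolution of $w$ with a fixed even smooth probability density, rescaled to $[-\tau,\tau]$. For $t\ge t_*$,
\[
|\tilde w-w|\le U\tau^2/2,\qquad|\tilde w|\ge|d_0|/2 .
\]
The function $\tilde w$ and its first two derivatives are bounded by $C$, and its third derivative by $C/\tau$. So $\ddot{\tilde w}$ is $\mu$-H\"older with constant $C/\eta$.

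Let $\Psi$ rise smoothly from 0 to 1 on $[t_*,t_*+1]$, and be constant elsewhere. Define a second scenario, with the same initial states and no disturbances, by
\[
h_k^*=h_k^0+\frac{h_k^0-h_2^0}{h_1^0-h_2^0}\,c'\eta\Psi\tilde w,\qquad k=1,\dots,n .
\]
Leader 2 stays at rest. For small $c'>0$, independent of $\epsilon$, this scenario belongs to $\mathcal C(\mu,B)$.

Keep the follower trajectories of the rest scenario. The only sensed displacement that changes is
\[
h_1^*-h_i=-(1-c'\eta\Psi)w+c'\eta\Psi(\tilde w-w),\quad t\ge t_* .
\]
For $c'\le\frac12$, the first term has modulus at least $|d_0|/4$, and the second at most $c'U\epsilon/2$. For small $c'$, the direction therefore differs from that of $-w$ by at most $\epsilon$. The bearings recorded in the rest scenario are thus admissible in the second scenario, and the same follower trajectories form a solution of both.

Any triangle containing agent 1 is $\triangle12i$, so $h_i^0\ne h_2^0$. After $t_*+1$, the two targets of follower $i$ are consequently at least $2c\eta$ apart, for some $c>0$. The upper limit of the error is at least $c\eta$ in one of the two scenarios.

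For (b) and (c), take $\tilde w=w$ and $\eta=1$. The bearings then agree exactly. In (b) there is no H\"older condition to check. In (c), take $t_*$ in the half-line and let $c'$ depend on the H\"older constant of $\ddot h_i$.
\end{proof}

\begin{remark}
On these graphs, (a) shows that the order in Theorem~\ref{thm:noise} is optimal. Part (b) shows that Theorem~\ref{thm:exact} cannot be extended to merely bounded leader accelerations. By (c), an exact law with bounded accelerations must make follower $i$ move less smoothly than the admissible leaders, even when the leaders are at rest. The growing frequency in \eqref{eq:probe} has this purpose.
\end{remark}

\subsection{Internal Stability of Surface Vessels}
In \cite[Remark 1]{source}, the sway velocity is stated to be bounded if $J>0$, $G>0$ and $\|\mathbf v_0\|_\infty<G/m_{11}$. The last condition can be removed.

\begin{theorem}\label{thm:vessel}
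Let the followers be vessels \eqref{eq:vessel} with $J\ne0$, under the hypotheses and law of Theorem~\ref{thm:exact} or~\ref{thm:noise}. Every maximal solution is defined on $[0,\infty)$. If a vessel has $G/J>0$, then its $u,v,r,F,T$ are bounded. If $G/J\le0$, some constant disturbance makes its $r$ unbounded.
\end{theorem}
\begin{proof}
Put $\tilde v=v+lr$ and $a_\perp=\mathrm{Im}(e^{-\iota\psi}\ddot h)=\dot{\tilde v}+ur$. Then $|u|,|\tilde v|\le|\dot h|$ and $|a_\perp|\le|\ddot h|$. Substitute $v=\tilde v-lr$ and $ur=a_\perp-\dot{\tilde v}$ into the second equation of \eqref{eq:vessel}. With $\Lambda=Jr-(m_{22}-m_{11})\tilde v$, this gives
\begin{equation}\label{eq:Lambda}
\dot\Lambda=-\frac GJ\Lambda+\Omega-w_v,
\end{equation}
where
\[
\Omega=\Big(d_{22}-\frac GJ(m_{22}-m_{11})\Big)\tilde v+m_{11}a_\perp .
\]
The input of this linear equation is bounded on bounded intervals. So $r$ cannot escape, and solutions are complete. Theorem~\ref{thm:exact} or~\ref{thm:noise} now shows that $\Omega$ is bounded. If $G/J>0$, then $\Lambda$ is bounded. Hence so are $r$ and $v$, and, by \eqref{eq:nu}, $F$ and $T$.

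Let $G/J\le0$. Take $w_u=0$, a constant $w_v$, and $w_r=-(m_{33}-lm_{23})w_v/J$, and leave the other vessels undisturbed. Inverting the inertia matrix shows that $\delta_v+l\delta_r=0$, so all $\zeta_i$ vanish. The hand points and the controllers then form a closed system that does not involve $w_v$. Fix one of its solutions. It gives a bound $|\Omega|\le\Omega_0$ independent of $w_v$. If $w_v\ge\Omega_0+1+|G\Lambda(0)/J|$, then \eqref{eq:Lambda} gives $\dot\Lambda\le-1$ whenever $\Lambda\le\Lambda(0)$. So $\Lambda$, and with it $r$, is unbounded.
\end{proof}

\section{Illustrative Example}\label{sec:ex}
This section checks the hypotheses on the example of \cite{source}; no numerical simulation is reported. The formation is the square $\mathbf h^0=(1,1+\iota,\iota,0)$, with leaders 1 and 2 and triangles $\triangle124$ and $\triangle234$. Its constraints are equivalent to
\[
h_4=h_1+\iota(h_2-h_1),\qquad h_3=h_4+\tfrac{1+\iota}2(h_2-h_4),
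\]
so Assumption~\ref{as:rigid} holds. At any instant the followers see only three independent angles, while they have four unknown coordinates.

In SI units, the vessels have $m_{11}=220$, $m_{22}=295$, $m_{23}=3$, $d_{22}=105$, $d_{23}=-25$ and $l=1.4$. Thus $J=410$ and $G=172$. The condition of \cite{source} requires a constant velocity with $\|\mathbf v_0\|_\infty<172/220\approx0.78$~m/s.

By contrast, the maneuver $a(t)=2t$, $b(t)=(5+\sin0.1t)e^{0.05\iota t}$ is faster, rotates and scales, and satisfies Assumption~\ref{as:leader} with $\mu=1$. Theorems~\ref{thm:exact} and~\ref{thm:vessel} give exponential tracking of it from exact bearings, with bounded velocities, forces and moments. Only follower 4 sees leader 1. Hence Theorems~\ref{thm:noise} and~\ref{thm:lower} show that, with $B$ and a sufficiently large acceleration bound fixed, the best worst-case error over $\mathcal C(1,B)$ is of order exactly $\epsilon^{1/3}$ as $\epsilon\to0$.

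\section{Conclusion}\label{sec:con}
Followers that know their own models and velocities can track a triangularly angle rigid formation from exact body-frame bearings, without communication or known bounds. This holds for translating, rotating and scaling leaders with bounded velocities and bounded H\"older accelerations, provided the internal dynamics do not escape. For vessels they never escape, and they stay bounded at every speed when $G/J>0$. With two leaders, one of them seen by a single follower, the H\"older hypothesis cannot be dropped and the order of the error under noise is optimal. Collision avoidance, errors in the followers' own velocity measurements, and the optimal error on other graphs remain open.

\end{document}
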